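# Inferring a Tree from Partial Walks Is Hard to Approximate within a Polynomial Factor unless NP ⊆ SUBEXP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tree inference from partial walks asks for a smallest edge-colored tree in which each of the given strings of colors can be read along some walk. Maruyama and Miyano proved that the problem is MAXSNP-hard. We prove that, unless every problem in NP has subexponential-time algorithms, there is a constant $c>0$ such that it cannot be approximated in polynomial time within $n^c$, where $n$ is the total length of the strings. This holds for three colors, while two colors are known to be easy. Under the same assumption we obtain a polynomial lower bound for minimizing the union of translates of given sets of integers, a problem of Nicolas and Böcker. We also show that half of the maximum compression can always be achieved in polynomial time, where the previous guarantee for a set $S$ of strings was $1/(|S|-1)$.

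## 1. Introduction

The trace of a walk in an undirected edge-colored graph is the string of colors that the walk meets. Aslam and Rivest [2] raised the problem of recovering a smallest graph of bounded degree from a trace, and solved it for linear chains and cycles. Raghavan [17] gave a faster algorithm and proved NP-completeness for degree bounds of three or more.

Maruyama and Miyano [12] studied trees. They showed that the smallest tree for a single trace is found in linear time. For a set $S$ of traces, the problem is called the *tree inference from partial walks*. They proved it solvable in linear time for two colors, NP-complete for three, and MAXSNP-hard in general.

Their approximation results leave trees far behind linear chains. For linear chains they obtained 3 times the minimum size, and also half of the maximum compression, which is the total length of the strings minus the number of edges. For trees they gave no guarantee on the size, and only a fraction $1/(|S|-1)$ of the maximum compression. We know of no published improvement of these bounds for trees.

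This paper shows that the two measures behave in opposite ways. In compression, trees also admit the ratio $1/2$. In size, every polynomial-time algorithm loses a factor $n^c$ for some fixed $c>0$, even with three colors, provided that

$$\mathrm{NP}\not\subseteq\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta}).$$

This assumption follows from the Exponential Time Hypothesis [11]. The ratio $n$ is trivial, so under the assumption the best ratio is $n^{\Theta(1)}$. In particular, when a consistent tree with $K$ edges exists, one cannot in general find one with $K^{1+c}$ edges in polynomial time. This is a lower bound of the kind that Pitt and Warmuth [15] proved, with every exponent, for finite automata. Our constant $c$ is small and we do not compute it. Our reduction takes subexponential time, so it does not give NP-hardness of this ratio.

The usual starting points do not provide a polynomial gap. For Label Cover and Red-Blue Set Cover, the published worst-case hardness factors known to us are $n^{o(1)}$, as in [5], and the polynomial bound in [4] rests on an average-case conjecture. We therefore create the gap directly.

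Strings can slide along a periodic path of a tree, so the tree inference contains the problem of shifting sets to make their union small. We design sets for which a small union forces the shifts to be described by a few matrices, and forces these matrices to satisfy given equations up to errors of small rank. The central step removes the errors. A matrix that is nearly banded both in the standard basis and in the Fourier basis determines an element of a skew field, and there the equations hold exactly. Exact equations suffice to check a 3-coloring of a graph.

The same construction applies to the Minimum Soapy Union problem. Nicolas and Böcker [13] proved it APX-hard and asked whether it has a constant-factor approximation in pseudo-polynomial time. Under our assumption it does not, and even some polynomial factor is out of reach.

Section 2 gives definitions and the known theorems that we use. Section 3 states the main theorem and reduces it to a theorem on shifted sets. Sections 4 and 5 develop two tools, and Section 6 proves the theorem on shifted sets. Section 7 gives the results on approximability.

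## 2. Preliminaries

Trees are undirected and their edges are colored by symbols of an alphabet $\Sigma$. A *partial walk* is any walk along edges, with repetitions allowed. A tree *realizes* a finite set $S$ of strings if each $s\in S$ is the trace of a partial walk in it. We write $opt(S)$ for the minimum number of edges of such a tree, and $s^R$ for the reversal of $s$. A tree is *proper* if adjacent edges have different colors.

**Fact 1** ([12]). A smallest tree realizing $S$ is proper. For a single string $s$, the smallest tree $st(s)$ is unique and computable in polynomial time.

The Cayley graph of the group $\langle\Sigma\mid a^2=1\ (a\in\Sigma)\rangle$ is an infinite proper tree, which we call the *Cayley tree*. It contains a copy of every proper tree. In it, a partial walk from a node $\gamma$ with trace $s$ ends at $\gamma s$.

The next fact combines the Balog–Szemerédi–Gowers theorem (see [19]) with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [7].

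**Fact 2.** There is an absolute constant $C$ with the following property. Let $K\ge2$, and let $B\subseteq\mathbb F_2^g$ be a nonempty set containing at least $|B|^3/K$ solutions of $b_1+b_2=b_3+b_4$. Then some coset of some subgroup $H$ with $|H|\le|B|$ contains at least $|B|/K^C$ elements of $B$.

We also use the line-point test of Arora and Sudan [1], in the form of [10, Theorem 1.5]. Degree means total degree.

**Fact 3.** There is an absolute constant $\tau>0$ with the following property. Let $m\ge2$, $\eta>(d/q)^\tau$ and $f:\mathbb F_q^m\to\mathbb F_q$. Assign to every line a univariate polynomial of degree at most $d$. Suppose that, at a random point of a random line, this polynomial agrees with $f$ with probability at least $2\eta$. Then $f$ agrees with a polynomial of degree at most $d$ on at least a fraction $\eta$ of $\mathbb F_q^m$.

## 3. Inferring a tree from shifted sets

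The main result is the following theorem.

**Theorem 1.** For every $\delta>0$ there are $c>0$ and a deterministic algorithm with the following property. Given a connected graph $G$ with a sufficiently large number $\nu$ of nodes, it computes in time $2^{O(\nu^\delta)}$ an integer $K$ and a set $S$ of strings over three colors, of total length $n$, such that:

1. If $G$ is 3-colorable, then $opt(S)\le K$.
2. Otherwise, $opt(S)>n^cK$.

We pass through the *shifted union problem* over an abelian group $\Gamma$.

**Instance:** A finite set $V$ of *types* and a finite family $\mathcal U=(U_\rho)_{\rho\in R}$ of nonempty finite subsets of $V\times\Gamma$.

**Problem:** Choose shifts $t(\rho)\in\Gamma$ minimizing $|\bigcup_\rho(U_\rho+t(\rho))|$, where shifts act on the second coordinate.

The minimum is denoted by $opt(\mathcal U)$. The next theorem is proved in Section 6.

**Theorem 2.** For every integer $m\ge2$ there are $\varepsilon>0$ and a deterministic algorithm with the following property. Given $G$ as above, it chooses $N$ with $\nu\le N\le2^{O(\nu^{1/m}\log\nu)}$. It then computes, in time $N^{O(1)}$, an integer $K_0$ and an explicitly listed instance $\mathcal U$ over $\mathbb F_2^g$ with $g=O(\log N)$. If $G$ is 3-colorable, then $opt(\mathcal U)\le K_0$. Otherwise, $opt(\mathcal U)>N^\varepsilon K_0$.

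Two lemmas carry this gap to the integers and then to trees.

**Lemma 1.** Let $\mathcal U$ be an instance over $\mathbb F_2^g$, let $B\ge2$ be an integer, and put $M=2B^2$. In time polynomial in $M^g$ and the size of $\mathcal U$, we can construct an instance $\mathcal U'$ over $\mathbb Z$, with second coordinates in $[0,M^g)$, such that

$$\frac{(B-1)^g}{2+\ln|R|}\,opt(\mathcal U)\le opt(\mathcal U')\le(B+1)^g\,opt(\mathcal U).$$

**Proof.** Identify an integer in $[0,M^g)$ with its vector of $g$ digits in base $M$. Let $U'_\rho$ consist of all $(v,z)$ with $z\in[0,2B)^g$ and $(v,z\bmod2)\in U_\rho$, where parity is taken digit by digit.

For the upper bound, use optimal shifts for $\mathcal U$ as vectors of digits 0 and 1. All resulting digits lie in $[0,2B]$, so each point of the union for $\mathcal U$ gives at most $(B+1)^g$ points.

For the lower bound, take any integer shifts $t(\rho)$. Say that $o\in[0,M^g)$ *suits* $\rho$ if all digits of $(t(\rho)+o)\bmod M^g$ are less than $M-2B$. A random $o$ does so with probability $(1-1/B)^g$. By random sampling, some set $O$ of size at most $(1-1/B)^{-g}(2+\ln|R|)$ contains a suitable $o_\rho$ for every $\rho$.

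Let $\bar t(\rho)$ be the vector of digit parities of $(t(\rho)+o_\rho)\bmod M^g$. Adding this integer to $U'_\rho$ causes no carry. Hence every point of $U_\rho+\bar t(\rho)$ is the parity of $B^g$ points of $(U'_\rho+t(\rho)+o_\rho)\bmod M^g$. It follows that

$$B^g\,opt(\mathcal U)\le|O|\cdot\Big|\bigcup_\rho(U'_\rho+t(\rho))\Big|.\qquad\square$$

**Lemma 2.** Let $\mathcal U$ be an instance over $\mathbb Z$ with second coordinates in $[0,Z)$, where $Z\ge2$, and put $b=\lceil\log_2(|V|Z)\rceil$. In time polynomial in $|V|,|R|$ and $Z$, we can construct a set $S$ of strings over $\{0,1,2\}$ such that

$$\tfrac12Z\,opt(\mathcal U)\le opt(S)\le(4b+4)Z\,opt(\mathcal U).$$

**Proof.** Choose distinct strings $c(v,i)\in\{01,02\}^b$ for $v\in V$ and $1\le i\le Z$. Define the *arms* $a_v$ and the strings of $S$ by

$$a_v=\prod_{i=1}^Zc(v,i)c(v,i),\qquad s_\rho=\prod_{z=0}^{Z-1}\Big[\Big(\prod_{v:(v,z)\in U_\rho}a_va_v^R\Big)\cdot12\Big].$$

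Let $t$ be optimal shifts, with union $U$. In the Cayley tree, read $s_\rho$ from the node $(12)^{t(\rho)}$. The arms use at most $4bZ|U|$ edges. Every block $12$ that is traversed starts at a node $(12)^z$ with $|z-z'|<Z$ for some $(v,z')\in U$. So these blocks use at most $4Z|U|$ edges. Taking one node from each component and identifying these nodes gives a tree of the required size.

Conversely, embed a smallest tree $T$ for $S$ in the Cayley tree, and let the walk for $s_\rho$ start at $\gamma_\rho$. Put

$$P=\{(v,\gamma_\rho(12)^z):\rho\in R,\ (v,z)\in U_\rho\}.$$

Since $12$ has infinite order, there is an integer-valued function $\iota$ on the nodes with $\iota(\gamma\cdot12)=\iota(\gamma)+1$. Using the shifts $\iota(\gamma_\rho)$, we see that $|P|\ge opt(\mathcal U)$.

For each $(v,\gamma)\in P$ and each $i$, the arm $a_v$ read from $\gamma$ contains a directed simple path with trace $c(v,i)c(v,i)$. These $Z|P|$ paths are distinct, since a path determines $(v,i)$ and then $\gamma$.

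Root $T$. In each of these paths, either the first half goes only upward or the second half goes only downward. In the first case the initial node determines the first half, hence the whole trace, hence the path. In the second case the final node determines the path. In both cases this node is not the root. Thus $Z|P|\le2\,opt(S)$. □

**Proof of Theorem 1.** Apply Theorem 2 with $m>\max(1,1/\delta)$. Since $g=O(\log N)$, a large enough constant $B$ satisfies $((B+1)/(B-1))^g\le N^{\varepsilon/3}$. Lemma 1 then gives an instance over $\mathbb Z$ with gap at least $N^{\varepsilon/2}$ and with $|V|,|R|,Z\le N^{O(1)}$. Lemma 2 loses a further factor $O(\log N)$ and gives $n\le N^{O(1)}$. □

## 4. Inferring matrices from lists

In this section $F$ is a finite field of characteristic 2 and $N=|F|^k$. We show that short lists which pass a linearity test are explained by a few affine maps. The use of additive combinatorics for this purpose goes back to Samorodnitsky [18]. We need maps that are linear over $F$, with exponents that do not depend on $F$.

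The first lemma is of a known kind; compare Flanders [6] and the halving argument in [9].

**Lemma 3.** Let $\mathcal T$ be a linear space of linear maps $V\to W$ between finite-dimensional $\mathbb F_2$-spaces, all of rank at most $a$. There are subspaces $V'$ of codimension at most $2a$ and $W'$ of dimension at most $2a$ such that every member of $\mathcal T$ maps $V'$ into $W'$.

**Proof.** We use induction, and may assume that some $T_0\in\mathcal T$ has rank $a>0$. Choose bases in which $T_0=\begin{pmatrix}I_a&0\\0&0\end{pmatrix}$. Suppose that $T\in\mathcal T$ induces a map $\ker T_0\to W/\operatorname{im}T_0$ of rank $s$. Then $T$ has a submatrix $\begin{pmatrix}A&B\\C&D\end{pmatrix}$ in which $A$ is its upper left $a\times a$ block and $D$ is invertible of order $s$.

Put $A'=A+BD^{-1}C$. Considering $T$ and $T+T_0$ gives $s+\operatorname{rank}A'\le a$ and $s+\operatorname{rank}(A'+I)\le a$. The two ranks sum to at least $a$, so $s\le a/2$. Now apply the induction hypothesis to the space of induced maps. □

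For each $\lambda\in F\cup\{\infty\}$, let $A_\lambda\subseteq F^k\times F^k$ have at most $L$ points with any given first coordinate, where $L\ge2$. Call a pair $(z,z')$ *good* if $z'\in A_\infty$ and $z+\lambda z'\in A_\lambda$ for all $\lambda\in F$.

**Lemma 4.** For an absolute constant $C$, there is a family of at most $L^C$ maps $v\mapsto Mv+c$, with $M\in F^{k\times k}$ and $c\in F^k$, that has the following property. For all but $2N^2/L$ pairs $(v,v')$, every good pair $(z,z')$ with first coordinates $v,v'$ has $z$ on the graph of a map in the family.

**Proof.** We use $\gtrsim$ and $\lesssim$ for inequalities up to factors $L^{O(1)}$ with absolute exponents. Call $z\in A_0$ *rich* if it is the first member of at least $N/L^2$ good pairs. At most $N^2/L$ good pairs have a first member that is not rich.

We show that every set $B$ of at least $N/L$ rich points has $\gtrsim N$ points on one graph. Removing graphs greedily then leaves fewer than $N/L$ rich points after $L^{O(1)}$ steps. These points account for at most $N^2/L$ further pairs $(v,v')$, which proves the lemma.

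There are $\gtrsim N^2$ good pairs in $B\times A_\infty$. Their sums lie in $A_1$, and each of $B,A_\infty,A_1$ has at most $LN$ elements. Two applications of the Cauchy–Schwarz inequality give $\gtrsim N^3$ solutions of $b_1+b_2=b_3+b_4$ in $B$. By Fact 2 there is an additive subgroup $H$ with $|H|\le LN$ and a coset $z_0+H$ whose intersection $B_1$ with $B$ has size $\gtrsim N$.

The points of $B_1$ are rich, so they begin $\gtrsim N^2$ good pairs. At least half of these pairs have a second member $z'$ with $\gtrsim N$ partners in $B_1$. For such a $z'$, the coset $z_0+z'+H$ contains $\gtrsim N$ points of $A_1$. There are $\lesssim1$ such cosets. Hence some product $(z_0+H)\times(z_0'+H)$ contains $\gtrsim N^2$ good pairs.

Let $\lambda\in F$ be nonzero. On this product, the map $(z,z')\mapsto z+\lambda z'$ has fibers of size at most $|H\cap\lambda H|$, and it sends good pairs into $A_\lambda$. Thus $|H\cap\lambda H|\gtrsim N$. Consequently the maps

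$$H\to F^{2k}/H,\qquad z\mapsto\lambda z+H\qquad(\lambda\in F)$$

have rank $O(\log L)$ over $\mathbb F_2$. They form a linear space. By Lemma 3, $H$ has a subgroup of index $\lesssim1$ whose $F$-span $U$ has size $\lesssim N$.

Some coset of $U$ therefore contains $\gtrsim N$ points of $B$. These have $\gtrsim N$ distinct first coordinates. So the projection of $U$ to the first coordinate has an image of size $\gtrsim N$ and a kernel of size $\lesssim1$. Choose an $F$-linear section of this projection and extend it to $F^k$. The coset is covered by $\lesssim1$ translates of the resulting graph, and one of them contains $\gtrsim N$ points of $B$. □

## 5. Inferring exact equations from matrices

Fix an integer $J\ge3$ and put $T=3000\cdot4^J$. Let $F$ have $Q$ elements, where $Q$ is a sufficiently large power of 4. Let $\omega$ generate $F^*$, and put

$$k=Q-1,\qquad w=\lfloor k/T\rfloor,\qquad r=\lfloor w/3\rfloor,\qquad\varepsilon_1=1/(100T^4).$$

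Let $h\in F[x]$ be irreducible of degree $r$, and let $\mathbb K=F[x]/(h)$.

Let $\mathcal D$ be the ring of series $\sum_{j\ge j_0}f_j(x)y^j$ with $j_0\in\mathbb Z$ and $f_j\in F(x)$, multiplied by the rule

$$yf(x)=f(\omega x)y.$$

This is a skew field. Such rings go back to Ore [14], and the substitution $x\mapsto\omega x$ is the one used in folded Reed–Solomon codes [8]. Let $\mathcal R_a$ be the $F$-span of the $x^iy^j$ with $|i|,|j|\le a$. Then $\mathcal R_a\mathcal R_b\subseteq\mathcal R_{a+b}$.

Let $\mathcal O\subset F(x)$ be the ring of fractions whose denominators have only irreducible factors of degree less than $r$. It is invariant under $x\mapsto\omega x$, so the series with coefficients in $\mathcal O$ form a subring $\mathcal D_0$ of $\mathcal D$. Reduction modulo $h$ is a homomorphism $\mathcal O\to\mathbb K$. For $\mu\in\mathcal D_0$, let $\mu[j]\in\mathbb K$ be the residue of the coefficient of $y^j$.

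Index the coordinates of $F^k$ by $\mathbb Z_k$, and define matrices $X,Y$ by

$$(Xf)(s)=\omega^sf(s),\qquad(Yf)(s)=f(s+1).$$

Since $YX=\omega XY$, substituting $X,Y$ for $x,y$ is a ring homomorphism $P\mapsto\hat P$ on $\bigcup_a\mathcal R_a$.

The *Fourier basis* consists of the vectors $\phi_s=(\omega^{sa})_{a\in\mathbb Z_k}$. It satisfies $X\phi_s=\phi_{s+1}$ and $Y\phi_s=\omega^s\phi_s$. The matrices $X^iY^j$ with $i,j\in\mathbb Z_k$ form a basis of $F^{k\times k}$. Those with a fixed $j$ span one cyclic diagonal in the standard basis. Those with a fixed $i$ span one cyclic diagonal in the Fourier basis.

**Lemma 5.** Let $E,P\in\mathcal R_a$ with $E\ne0$.

1. The rank of $\hat E$ is at least $k-4a$.
2. There are $U,U'\in\mathcal R_{3a}$ with $U\neq0$ and $UP=U'E$.

**Proof.** (1) After multiplying on the right by a power of $y$, we have $E=\sum_{j=0}^{2a}f_j(x)y^j$ with $f_0\ne0$. For $0\le s<k-2a$, row $s$ of $\hat E$ is zero before column $s$ and has $f_0(\omega^s)$ in that column. At most $2a$ of these entries vanish, and the remaining rows are independent.

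(2) This is a homogeneous linear system with $2(6a+1)^2$ unknowns and at most $(8a+1)^2$ equations, so it has a nonzero solution. If $U=0$, then $U'E=0$ and so $U'=0$. Hence $U\neq0$. □

**Definition.** A matrix $M$ *represents* $\mu\in\mathcal D$ *at level* $a$ if there are $E,P\in\mathcal R_a$ with $E\ne0$, $E\mu=P$ and $\operatorname{rank}(\hat EM-\hat P)\le a$.

For example, $\hat P$ represents $P\in\mathcal R_a$ at level $a$.

**Lemma 6.** Let $M_1,M_2$ represent $\mu_1,\mu_2$ at level $a$.

1. $M_1+M_2$ and $M_1M_2$ represent $\mu_1+\mu_2$ and $\mu_1\mu_2$ at level $4a$.
2. If $\mu_1=0$, then $\operatorname{rank}M_1\le5a$. Otherwise, $\operatorname{rank}M_1\ge k-5a$.

**Proof.** Let $E_i,P_i$ be as in the definition. For the sum, take $UE_1=U'E_2$ by Lemma 5, and use $E=UE_1$ and $P=UP_1+U'P_2$. For the product, take $UP_1=U'E_2$, and use $E=UE_1$ and $P=U'P_2$. Then

$$\hat EM_1M_2-\hat P=\hat U(\hat E_1M_1-\hat P_1)M_2+\hat U'(\hat E_2M_2-\hat P_2).$$

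In both cases the error has rank at most $2a$. Part 2 follows by applying Lemma 5(1) to $E_1$ if $\mu_1=0$, and to $P_1$ otherwise. □

Divide the cycle $\mathbb Z_k$ into $T$ arcs of length $w$ or $w+1$. Let $\Pi_a$ and $\Pi_a'$ be the coordinate projections onto arc $a$ in the standard basis and in the Fourier basis. The *far blocks* of $M$ are the matrices $\Pi_aM\Pi_b$ and $\Pi'_aM\Pi'_b$ for distinct nonadjacent arcs $a,b$. If $P\in\mathcal R_w$, all far blocks of $\hat P$ vanish. Call $M$ *admissible* if all its far blocks have rank at most $\varepsilon_1k$.

The next lemma is the key step. Its proof is a noncommutative version of the error-locator argument of Polishchuk and Spielman [16], with rank in place of Hamming distance.

**Lemma 7.** Every admissible matrix $M$ represents some $\mu\in\mathcal D_0$ at level $3w$.

**Proof.** Obtain $M_1$ from $M$ by subtracting the far blocks in the standard basis, and $M_2$ by subtracting those in the Fourier basis. Then $\operatorname{rank}(M-M_i)\le k/(100T^2)$. The matrix $M_1$ is a combination of the $X^iY^j$ with $|j|\le2w+1$, and $M_2$ is a combination of those with $|i|\le2w+1$.

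Put $e=\lfloor w/7\rfloor$. The condition $\hat E(M_1-M_2)=0$ imposes at most $k^2/(50T^2)$ linear equations on $E\in\mathcal R_e$. This is less than $\dim\mathcal R_e=(2e+1)^2$, so there is a solution $E\neq0$.

Expand $\hat EM_1=\hat EM_2$ in the basis $X^iY^j$. The left side involves only $|j|\le3w$, and the right side only $|i|\le3w$. So the matrix equals $\hat P$ for some $P\in\mathcal R_{3w}$. Hence $M$ represents $\mu=E^{-1}P$ at level $3w$.

Since $2e<r$, the coefficient of the lowest power of $y$ in $E$ is a unit of $\mathcal O$. The geometric series gives $E^{-1}\in\mathcal D_0$. □

Fix one such series $\mu(M)$ for each admissible $M$. Since $5\cdot4^J\cdot3w\le k/200$, Lemma 6 gives the following.

**Lemma 8.** Form an expression with at most $J$ additions and multiplications from admissible matrices and constants $\hat P$ with $P\in\mathcal R_{3w}$. Evaluate it also in $\mathcal D$, using $\mu(M)$ for $M$ and $P$ for $\hat P$. If the value in $\mathcal D$ is zero, the matrix has rank at most $k/200$. Otherwise it has rank at least $199k/200$.

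**Lemma 9.** If $M$ is admissible and $\operatorname{rank}(M+XMX^{-1})\le k/2$, then $\mu(M)\in\mathcal O$, and $M$ differs from a diagonal matrix by rank at most $k/100$.

**Proof.** Write $\mu=\mu(M)=\sum f_jy^j$. By Lemma 8,

$$0=\mu+x\mu x^{-1}=\sum(1+\omega^{-j})f_jy^j.$$

Thus $f_j=0$ unless $k$ divides $j$. Let $E\mu=P$ with $E,P\in\mathcal R_{3w}$ and $E\ne0$. Since $6w<k$, the terms $Ef_jy^j$ involve disjoint sets of powers of $y$, and only the term with $j=0$ can share a power with $P$. Hence $\mu=f_0\in\mathcal O$.

Compare coefficients in $E\mu=P$ at a power $y^j$ occurring in $E$, and substitute $\omega^{-j}x$ for $x$. This gives $g\mu=f$, where $f,g\in\mathcal R_{3w}$ involve only $x$ and $g\ne0$. By Lemma 8, $\hat gM+\hat f$ has rank at most $k/200$. Both $\hat f$ and $\hat g$ are diagonal, and at most $6w\le k/200$ diagonal entries of $\hat g$ vanish. Dividing the other rows by these entries proves the lemma. □

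## 6. Constructing the shifted sets

We now prove Theorem 2. Put $J=4m+8$ and $d=4m\lceil\nu^{1/m}\rceil$. Use the notation of Section 5 with the least power $Q$ of 4 for which $r>d$. Put $N=Q^k$ and $q=|\mathbb K|$. Then $k=\Theta(\nu^{1/m})$ and $N^{1/(4T)}\le q\le N$. The polynomial $h$ can be found by exhaustive search.

Implicit constants depend only on $m$, and $o(1)$ refers to $\nu\to\infty$. The constant $\varepsilon$ is chosen last.

### 6.1. Equations over $\mathbb K$

This step uses standard arithmetization, with the test for vanishing on a grid from [3].

Take $H\subset\mathbb K$ of size $\lceil\nu^{1/m}\rceil$ and regard the nodes of $G$ as points of $H^m$. Fix a node $v_0$ and a primitive cube root of unity $\zeta\in F$. Let $\chi$ and $\varphi$ be the polynomials of degree less than $|H|$ in each of $2m$ variables with the following values on $H^{2m}$. The polynomial $\chi$ is the indicator of $(v_0,v_0)$. The polynomial $\varphi$ is the indicator of $(v_0,v_0)$ together with all ordered pairs of adjacent nodes. Put $Z_H(z)=\prod_{a\in H}(z-a)$, and write $u=(u_L,u_R)\in\mathbb K^m\times\mathbb K^m$.

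The graph $G$ is 3-colorable if and only if there are polynomials $P_0,\dots,P_{2m}$ of degree at most $d$ with

$$\varphi(u)\big(P_0(u_L)+\zeta P_0(u_R)\big)\big(P_0(u_L)+\zeta^2P_0(u_R)\big)+\chi(u)=\sum_{j=1}^{2m}Z_H(u_j)P_j(u).\tag{1}$$

Indeed, let $P_0$ interpolate on $H^m$ a coloring by $1,\zeta,\zeta^2$ with $P_0(v_0)=1$. The left side then has degree at most $d$ and vanishes on $H^{2m}$. Division by the $Z_H(u_j)$ gives the $P_j$. Conversely, (1) forces $P_0(v_0)=1$ and forces the value of $P_0$ to be multiplied by $\zeta^{\pm1}$ along every edge. Since $G$ is connected, $P_0$ is a 3-coloring.

A *seed* is a triple $\sigma=(u,u',\theta)\in\mathbb K^{2m}\times\mathbb K^{2m}\times\mathbb K$. Put $(\xi_0,\xi_0')=(u_L,u_R)$, and $(\xi_j,\xi_j')=(u,u')$ for $j\ge1$. We introduce unknowns called *slots*. Each has an *address* determined by $\sigma$.

- Slots 1, 2, 3 hold $a_1,a_2,a_3\in\mathbb K$ and have address $\sigma$.
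- For $0\le j\le2m$, a *line slot* holds the $d+1$ coefficients of a univariate polynomial $g_j$ of degree at most $d$. Its address is $(\xi_j,\xi_j')$.
- For $0\le j\le2m$, a *point slot* holds $f_j\in\mathbb K$. Its address is $\xi_j+\theta(\xi_j'-\xi_j)$.

For a random seed, each address is uniform on its range. The equations for $\sigma$ are $a_1a_2=a_3$ and the linear equations

$$\begin{gathered}g_j(\theta)=f_j\quad(0\le j\le2m),\qquad a_1=g_0(0)+\zeta g_0(1),\qquad a_2=g_0(0)+\zeta^2g_0(1),\\ \varphi(u)a_3+\chi(u)=\sum_{j=1}^{2m}Z_H(u_j)g_j(0).\end{gathered}\tag{2}$$

**Lemma 10.** There is $c_0>0$, depending only on $m$, such that:

1. If $G$ is 3-colorable, the equations for all seeds can be satisfied with the value of each slot depending only on its address.
2. Suppose $G$ is not 3-colorable. Give each slot, at each address, a list of at most $q^{c_0}$ values. Then the equations have a solution from the lists for only a fraction $o(1)$ of the seeds.

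**Proof.** (1) Take a solution of (1), let $g_j(z)=P_j(\xi_j+z(\xi_j'-\xi_j))$, and let $f_j$ be the value of $P_j$ at its address. The equations determine $a_1,a_2,a_3$.

(2) Put $\ell=\lfloor q^{c_0}\rfloor$ and $\eta=\ell^{-3}$. We have $d\le\log_2q$, and we take $c_0$ small enough for the estimates below. Fix $j$. After padding and numbering the lists, the point lists form $\ell$ functions $f$, and the line lists form $\ell$ tables $g$.

Let $\mathcal G_f$ be the set of polynomials of degree at most $d$ that agree with $f$ on at least a fraction $\eta/2$ of the points. Two such polynomials agree on at most a fraction $d/q$. By inclusion–exclusion, $|\mathcal G_f|\le4/\eta$.

At each point $z$ where $f$ agrees with a member of $\mathcal G_f$, change its value to $z_1^{d+1}$. The new function agrees with any polynomial of degree at most $d$ on a fraction less than $\eta/2+(d+1)/q<\eta$. By Fact 3, a table $g$ agrees with $f$ at an unchanged point with probability at most $2\eta+q^{-m}$. The last term covers the case $\xi_j=\xi_j'$. Hence

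$$\Pr[\,g\text{ agrees with }f\text{ at }\theta\text{ but is not the restriction of a member of }\mathcal G_f\,]\le2\eta+q^{-m}+\frac{4d}{\eta q}.$$

The sum over all $j,f,g$ is $o(1)$. Outside this event, a solution from the lists makes (1) hold at the random point $u$ for one of at most $(4\ell^4)^{2m+1}$ fixed tuples of polynomials. No tuple satisfies (1) identically, so each satisfies it at $u$ with probability at most $3d/q$. The total is again $o(1)$. □

### 6.2. Equations between matrices

Identify the elements of $\mathbb K$ with polynomials in $x$ of degree less than $r$. Write each equation in (2) as $\sum_i\sum_ja_{ij}b_{ij}=c$. Here $(a_{i0},a_{i1},\dots)$ is the value of slot $i$, at most $2m+1$ slots occur, and $b_{ij},c$ depend only on $\sigma$. Put

$$B_i=\sum_jy^{-j}b_{ij}(x)\in\mathcal R_w.$$

For every $\mu\in\mathcal D_0$,

$$(\mu B_i)[0]=\sum_j\mu[j]\,b_{ij},\qquad(\mu+x\mu x^{-1})[0]=0,\qquad(\mu h)[0]=0.\tag{3}$$

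Now let each slot $i$ hold a matrix $M_i\in F^{k\times k}$. For each equation in (2), add two new slots with address $\sigma$, holding matrices $M'$ and $M''$. Impose the following equations.

- **(M1)** $\sum_iM_i\hat B_i+M'+XM'X^{-1}+M''\hat h=\hat c$, for each equation in (2).
- **(M2)** $M_i+XM_iX^{-1}=0$, for $i=1,2,3$.
- **(M3)** Each far block of the matrix in each slot is zero.

Suppose $G$ is 3-colorable, and take the values from Lemma 10(1). Let $A_i=\sum_ja_{ij}(x)y^j$, except that $A_3=A_1A_2$ is left unreduced modulo $h$. Put $M_i=\hat A_i$. For each equation in (2), write $\sum_iA_iB_i+c=\sum_j\psi_j(x)y^j$. This element lies in $\mathcal R_w$, and $\psi_0$ is a polynomial divisible by $h$. Let $M'$ and $M''$ be the matrices of

$$\sum_{j\ne0}(1+\omega^{-j})^{-1}\psi_jy^j\qquad\text{and}\qquad\psi_0/h.$$

These *intended matrices* satisfy (M1)–(M3), and each depends only on its address. Moreover, $M_1,M_2,M_3$ are diagonal and $M_3=M_1M_2$.

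### 6.3. The instance

There are $O(1)$ matrix equations. Each has the form

$$\sum_s\Lambda_sM_{i(s)}\Theta_s=\Xi,\tag{4}$$

where only $\Theta_s$ and $\Xi$ depend on $\sigma$. It is essential that the left factors $\Lambda_s$ do not.

Let $R$ consist of all $\rho=(\sigma,\alpha,\beta,\gamma,v,v')$ with $\alpha,\beta,\gamma,v,v'\in F^k$. A *query* $s$ consists of a slot $i(s)$ and a vector $p_s\in F^k$ determined by $(\sigma,\alpha,\beta,\gamma)$. Queries $1,\dots,5$ are

$$(1,\alpha),\quad(2,\mathbf1),\quad(3,\alpha),\quad(1,\alpha*\gamma),\quad(2,\beta),$$

where $*$ is the coordinatewise product and $\mathbf1$ is the all-ones vector. Each term of each equation (4) gives one more query, with $p_s=\Theta_s\alpha$.

An element $t$ of the group $\Gamma$ consists of a vector $t_s\in F^k$ for every query and two vectors $\kappa_i,\kappa_i'\in F^k$ for every slot. Thus $\Gamma\cong\mathbb F_2^g$ with $g=O(\log N)$.

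We define $O(k)$ *views*. Each has a *key*, which is a function of $\rho$, and a *value*, which is a function of $\rho$ and $t$. Below, $ad_i$ is the address of slot $i$.

| View | Key | Value |
|---|---|---|
| V1, for each slot $i$ and $\lambda\in F$ | $(ad_i,\ v+\lambda v')$ | $\kappa_i+\lambda\kappa_i'$ |
| V1, for each slot $i$ and $\lambda=\infty$ | $(ad_i,\ v')$ | $\kappa_i'$ |
| V2, for each query $s$ | $(ad_{i(s)},\ v+p_s)$ | $\kappa_{i(s)}+t_s$ |
| V3 | $(\sigma,\alpha,\beta,\gamma)$ | $(t_s)_s$ |
| V4, for each equation (4) | constant | $\sum_s\Lambda_st_s+\Xi\alpha$ |
| V5 | constant | $(t_1+\beta,\ t_2+\gamma,\ t_3+t_4+t_5+\beta*\gamma)$ |

The *budget* of V5 is $N^2$. The budget of every other view is its number of keys. Given shifts $t(\rho)$, the *load* of a view is the number of distinct pairs (key, value) as $\rho$ ranges over $R$, divided by the budget.

Every value has the form $\pi(t)+o(\rho)$, where $\pi$ is an additive map independent of $\rho$ and $o(\rho)$ lies in the image of $\pi$. For V4, note that $\Xi\ne0$ only in (M1), where $\pi$ is onto.

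The numbers $\text{budget}\cdot|\ker\pi|$ are powers of 2. Let $W$ be the largest. For each view and each of its keys, create $W/(\text{budget}\cdot|\ker\pi|)$ types. For each view, put into $U_\rho$ all pairs consisting of a type for the key of $\rho$ and a point of $\pi^{-1}(o(\rho))$. Shifting by $t(\rho)$ turns this fiber into the fiber over the value. Therefore

$$\Big|\bigcup_\rho(U_\rho+t(\rho))\Big|=W\cdot(\text{sum of the loads}).\tag{5}$$

Let $K_0$ be $W$ times the number of views. The construction takes time $N^{O(1)}$.

### 6.4. Proof of Theorem 2

Suppose first that $G$ is 3-colorable. With the intended matrices, put $t_s=M_{i(s)}p_s$, $\kappa_i=M_iv$ and $\kappa_i'=M_iv'$. In V1–V4 the key determines the value. In V5 the third component is the coordinatewise product of the first two, so there are at most $N^2$ values. All loads are at most 1, and $opt(\mathcal U)\le K_0$.

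Conversely, suppose $opt(\mathcal U)\le N^\varepsilon K_0$. By (5), there are shifts for which every load is at most $N^{2\varepsilon}$. We show that $G$ is 3-colorable if $\varepsilon$ is small enough. Put $L=\lceil N^{3\varepsilon}\rceil$ and choose $\rho$ uniformly at random. "Almost surely" means with probability $1-o(1)$.

For a key of a view in V1–V3, let its *list* be the set of values occurring with it if there are at most $L$ of them, and the empty set otherwise. Keys are uniformly distributed. By Markov's inequality, all these values at $\rho$ belong to their lists except with probability $O(k)N^{-\varepsilon}=o(1)$. Each view V4 has at most $L$ values, and V5 has at most $LN^2$.

**Claim 1.** There are sets $\mathcal M_i(ad)$ of $L^{O(1)}$ matrices, for each slot and address, and sets $\mathcal C(\sigma)$ of $L^{O(1)}$ vectors, with the following property. Almost surely there are matrices $M_i\in\mathcal M_i(ad_i)$ such that

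$$t_s+M_{i(s)}p_s\in\mathcal C(\sigma)\quad\text{for every query }s.$$

**Proof.** For a slot and an address, the V1 lists define sets $A_\lambda$ as in Section 4. Lemma 4 gives at most $L^C$ affine maps. Let $\mathcal M_i(ad)$ be the set of their linear parts. Almost surely the pair $((v,\kappa_i),(v',\kappa_i'))$ is good. Since $(v,v')$ is uniform given the address, almost surely $\kappa_i=M_iv+c_i$ for one of these maps.

Fix a query $s$ to slot $i$, an address, and one of the maps $v\mapsto Mv+c$. Call $c'\in F^k$ *heavy* if $Mp+c'$ belongs to the V2 list of $s$ at $(ad,p)$ for at least $N/L^{C+2}$ vectors $p$. These lists have at most $LN$ entries in total, so at most $L^{C+3}$ vectors are heavy. Let $\mathcal C(\sigma)$ consist of all sums $c+c'$ with $c'$ heavy, over all queries and all maps at the addresses of $\sigma$.

Now fix $(\sigma,\alpha,\beta,\gamma)$. By V3, there are at most $L$ candidates for $t_s$. For a candidate and a map $(M,c)$, put $c'=c+t_s+Mp_s$. If $\kappa_i=Mv+c$, the V2 value is $M(v+p_s)+c'$. If $c'$ is not heavy, this vector belongs to its list with probability at most $L^{-C-2}$ over $v$. Summing over candidates and maps gives at most $1/L$. Thus the actual $c'$ is almost surely heavy for every query. □

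For each $\rho$ for which they exist, fix such matrices $M_i$. They may depend on all of $\rho$, so the next two proofs take union bounds over all candidates.

**Claim 2.** Almost surely, each equation (4) holds up to an error of rank at most $\varepsilon_1k$.

**Proof.** Fix $\sigma$ and an equation. There are $L^{O(1)}$ choices for the matrices, the vectors $t_s+M_{i(s)}p_s$ and the V4 value. Each choice prescribes the vector

$$\Big(\sum_s\Lambda_sM_{i(s)}\Theta_s+\Xi\Big)\alpha.$$

If the matrix in parentheses has rank greater than $\varepsilon_1k$, a random $\alpha$ gives the prescribed vector with probability at most $N^{-\varepsilon_1}$. For small $\varepsilon$ we have $L^{O(1)}N^{-\varepsilon_1}=o(1)$. □

When Claim 2 holds, (M3) shows that all the matrices are admissible. By Lemma 8, the equations (M1) hold exactly for the series $\mu(M_i)$. By (3), the values

$$a_{ij}=\mu(M_i)[j]\tag{6}$$

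satisfy the linear equations (2). By (M2) and Lemma 9, $\mu(M_i)\in\mathcal O$ for $i=1,2,3$. Also, each of these three matrices is within rank $k/100$ of a diagonal matrix $\Delta_i$, which we fix as a function of $M_i$.

**Claim 3.** Almost surely $\mu(M_3)=\mu(M_1)\mu(M_2)$.

**Proof.** Fix $\sigma$ and candidates $M_1,M_2,M_3$ that have the properties just listed but violate the equation. By Lemma 8, $M_3+M_1M_2$ has rank at least $0.995k$. So $\Delta_3+\Delta_1\Delta_2$ has rank at least $0.96k$.

For $s=1,\dots,5$, Claim 1 gives $t_s=\Delta_{i(s)}p_s+c_s$ with

$$c_s\in\mathcal C(\sigma)+\operatorname{im}(M_{i(s)}+\Delta_{i(s)}).$$

There are at most $L^{O(1)}N^{0.05}$ choices for these five vectors. For a fixed choice, the V5 value is a fixed translate of $(z_1,z_2,z_3)$, where

$$z_1=\Delta_1\alpha+\beta,\qquad z_2=\Delta_2\mathbf1+\gamma,\qquad z_3=z_1*z_2+(\Delta_3+\Delta_1\Delta_2)\alpha.$$

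A given triple leaves at most $N^{0.04}$ possibilities for $\alpha$, and each of them determines $\beta$ and $\gamma$. So the translate is one of the at most $LN^2$ values of V5 with probability at most $LN^{-0.96}$. The sum over all choices is $L^{O(1)}N^{-0.91}=o(1)$ for small $\varepsilon$. □

Reducing Claim 3 modulo $h$ gives $a_1a_2=a_3$. Thus, for almost all seeds, the equations of Section 6.1 have a solution from the lists obtained by applying (6) to the admissible members of $\mathcal M_i(ad)$. For small $\varepsilon$ these lists have size $L^{O(1)}\le q^{c_0}$. By Lemma 10, $G$ is 3-colorable. This proves Theorem 2, and with it Theorem 1. □

## 7. Approximabilities

We first draw the consequences for the size of the tree and for sets of integers.

**Theorem 3.** Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there is $c>0$ such that no polynomial-time algorithm approximates the tree inference from partial walks within $n^c$, even for three colors. In particular, none always finds a tree with at most $opt(S)^{1+c}$ edges.

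**Proof.** The 3-colorability of connected graphs is NP-complete. By the assumption, for some $\delta>0$ it cannot be decided in time $2^{O(\nu^\delta)}$. Take $c$ from Theorem 1. An approximation within $n^c$ would distinguish the two cases of that theorem in this time. The last assertion follows from $opt(S)\le n$. □

*Minimum Soapy Union* [13] is the shifted union problem over $\mathbb Z$ with a single type.

**Theorem 4.** Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there is $c>0$ such that Minimum Soapy Union cannot be approximated within $n^c$ in time polynomial in $n$, where $n$ is the length of the input with integers written in unary.

**Proof.** Start from the instance $(U_\rho)$ over $\mathbb Z$ in the proof of Theorem 1, and put $\ell=2|R|Z$. As in [13, Lemma 4], construct a set of $|V|\ell$ integers in $[1,(|V|\ell)^3]$ whose nonzero differences are all distinct. Split it into sets $D_v$ of size $\ell$, and put

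$$Y_\rho=\{a+z:(v,z)\in U_\rho,\ a\in D_v\}.$$

For any shifts, let $U$ be the union of the shifted $U_\rho$. The union of the shifted $Y_\rho$ is then $\bigcup_{(v,z)\in U}(D_v+z)$.

Fix $(v,z)\in U$. A coincidence $a+z=a'+z'$ with the set of another $(v',z')\in U$ requires $z'\ne z$, and then $z'$ determines $a$. There are at most $|R|Z=\ell/2$ values of $z'$. So at least half of $D_v+z$ belongs to no other set, and the union has between $\ell|U|/2$ and $\ell|U|$ elements. The gap is at least $N^{\varepsilon/2}/2$ and the unary size is $N^{O(1)}$. We conclude as in Theorem 3. □

Finally, we turn to compression. The *compression* of a tree realizing $S$ is $n$ minus its number of edges. The next theorem needs no assumption and allows any number of colors.

**Theorem 5.** A tree realizing $S$ with compression at least $(n-opt(S))/2$ can be found in polynomial time.

**Proof.** Let $\bar s$ be the string obtained from $s$ by repeatedly deleting two equal adjacent symbols. In a proper tree, $\bar s$ is the trace of the simple path joining the ends of a walk for $s$. That walk crosses every other edge of $st(s)$ at least twice. Hence $st(s)$ has at most $(|s|+|\bar s|)/2$ edges.

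Let $ov(s,s')$ be the greatest length of a substring of $\bar s$ that occurs in $\bar s'$ or its reversal. Compute a maximum spanning tree of the complete graph on $S$ with these weights, and let $\Omega$ be its weight. Root this spanning tree. Add the trees $st(s)$ one at a time, gluing each to its parent along the common segment, or at one node if the weight is zero. Gluing two trees along a path gives a tree. The result realizes $S$ and has compression at least

$$\tfrac12\Big(n-\sum_s|\bar s|\Big)+\Omega.$$

It remains to show that $opt(S)\ge\sum_s|\bar s|-2\Omega$. Root a smallest tree for $S$. It is proper, so it contains a simple path $p_s$ with trace $\bar s$ for each $s$. Order these paths by nondecreasing depth of their highest nodes.

If an edge of $p_s$ lies on an earlier path, that path also contains all edges from this edge up to the highest node of $p_s$. Thus, in each of the at most two descending branches of $p_s$, the edges shared with earlier paths form a segment of a single earlier path. So $p_s$ shares at most $2\max ov(s,s')$ edges with earlier paths, where $s'$ ranges over the earlier strings. Joining every string but the first to an earlier string that attains this maximum gives a spanning tree on $S$. Hence these maxima sum to at most $\Omega$, and the inequality follows. □

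## References

[1] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 23:365–426, 2003.

[2] J. A. Aslam and R. L. Rivest. Inferring graphs from walks. In *Proc. 3rd Workshop on Computational Learning Theory*, pages 359–370, 1990.

[3] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38:551–607, 2008.

[4] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. arXiv:2302.00213, 2023.

[5] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Inform. Process. Lett.*, 89:247–254, 2004.

[6] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37:10–16, 1962.

[7] W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Ann. of Math.*, 201:515–549, 2025.

[8] V. Guruswami and A. Rudra. Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy. *IEEE Trans. Inform. Theory*, 54:135–150, 2008.

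[9] E. Haramaty and A. Shpilka. On the structure of cubic and quartic polynomials. In *Proc. 42nd ACM Symp. Theory of Computing*, 2010.

[10] P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan. An improved line-point low-degree test. arXiv:2311.12752, 2023.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63:512–530, 2001.

[12] O. Maruyama and S. Miyano. Inferring a tree from walks. Technical Report RIFIS-TR-CS-51, Kyushu University, 1991, revised 1995.

[13] F. Nicolas and S. Böcker. Minimum soapy union. arXiv:1109.3367, 2011.

[14] O. Ore. Theory of non-commutative polynomials. *Ann. of Math.*, 34:480–508, 1933.

[15] L. Pitt and M. K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. Assoc. Comput. Mach.*, 40:95–142, 1993.

[16] A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. In *Proc. 26th ACM Symp. Theory of Computing*, pages 194–203, 1994.

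[17] V. Raghavan. Bounded degree graph inference from walks. *J. Comput. System Sci.*, 49:108–132, 1994.

[18] A. Samorodnitsky. Low-degree tests at large distances. In *Proc. 39th ACM Symp. Theory of Computing*, pages 506–515, 2007.

[19] T. Tao and V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.
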